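# Blind Hyperspectral and Multispectral Image Fusion Without Spurious Solutions: A Sharp Threshold and Non-Blind Error Bounds at Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind fusion estimates a high-resolution hyperspectral image together with the point spread function (PSF) and the spectral response function (SRF) of the sensors. The joint model is nonconvex, and its algorithms are known only to approach stationary points. This paper determines when such points are correct. For simplex-constrained responses, we find an explicit threshold on the weight between the two data-fitting terms. Above it, the noise-free least-squares model has no spurious local minimizer for any scene. Below it, spurious local minimizers occur for an open set of scenes. We then add noise and a regularizer such as the transformed tubal nuclear norm. Above the threshold, every stationary point with a well-conditioned blur obeys the error bounds of the convex non-blind estimator, up to constants independent of the image size. The slow rate needs no assumption on the scene. The fast rate, which includes recovery of the image, holds under excitation and non-blind recoverability. Finally, constraining the kernel to be separable or the image to be non-negative can destroy these guarantees, and separability makes the problem NP-hard.

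## 1. Introduction.

A hyperspectral image (HSI) resolves many wavelengths on a coarse grid, whereas a multispectral image (MSI) resolves a few on a fine grid. Fusion seeks the high-resolution hyperspectral image (HR-HSI) behind both. It is called blind when the PSF and the SRF must be inferred from the same pair.

Much of the recovery theory for fusion rests on coupled tensor decompositions [4, 5, 9, 18]. These results can dispense with the PSF, but they take the SRF as known. They also concern global minimizers, which a descent method need not find.

Model-based blind methods follow two routes. HySure [16] first calibrates the sensors by least squares and then solves a convex fusion problem. Gao, Ng, and Cui [6] estimate everything jointly, with simplex constraints on both responses and the transformed tubal nuclear norm (TTNN) on the image. They analyze convergence to stationary points and regard a good starting point as essential. Their analysis leaves open whether the limit bears any relation to the true scene or the true sensors.

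**1.1. Contributions.** We answer this question for the model

$$\min_{S,b,Q}\ \tfrac12\|H-P(b)S\|^2+\tfrac{\lambda_1}{2}\|M-SQ^\top\|^2+\lambda_2\varphi(S),\tag{1.1}$$

in which the kernel $b$ and the rows of the SRF $Q$ lie in unit simplices, and the rows of $Q$ have disjoint supports. This is the framework of [6] with a general two-dimensional kernel and no sign constraint on $S$.

(i) A sharp threshold. Two explicit numbers $\rho$ and $\nu$, determined by the sensors, govern the landscape. If $\lambda_1\rho>\nu$, every local minimizer of the noise-free least-squares model is global, whatever the scene. If $\lambda_1\rho<\nu$, this fails (Theorem 4.2).

(ii) Non-blind error bounds at stationary points. Above the threshold, every well-conditioned stationary point of the noisy, regularized model satisfies the non-blind slow rate (Theorem 5.2). Under excitation and non-blind recoverability, it also satisfies the fast rate (Theorem 5.4). For the TTNN, a proximal gradient method reaches such a point from any initialization.

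(iii) Necessity of the two changes. Separability of $b$ and non-negativity of $S$, both imposed in [6], can each create spurious local minimizers for every $\lambda_1$ (Proposition 6.1). The separable model is NP-hard (Theorem 6.2).

**1.2. Related work.** Table 1.1 compares the available guarantees. To our knowledge, recovery at arbitrary stationary points has not been proved before for a blind fusion model.

Table 1.1. *Guarantees for fusion with unknown operators.*

| Work | Unknown | Points covered | Conclusion |
|---|---|---|---|
| [4, 5, 9, 18] | PSF | global minimizers | recovery of generic low-rank scenes |
| [6] | PSF, SRF | limits of ADMM | stationarity for a smoothed model |
| This paper | PSF, SRF | all well-conditioned stationary points | non-blind error bounds |

Our starting point is the cross relation used in [16]. When $\lambda_2=0$, eliminating $S$ gives a structured total least-squares problem [15]. The unconstrained block circulant case of that problem can be solved frequency by frequency [1], but simplex constraints couple the frequencies. Lemma 3.2 is in the spirit of the positive-real conditions of system identification [8, 13].

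Bounds for all stationary points were developed for nonconvex regression in [14] under restricted strong convexity. The non-blind rates that we match are of the type proved in [10]. Guarantees for single-image blind deconvolution such as [12, 20] use subspace models, which are not needed here. The traps in Theorem 4.2 resemble the no-blur solutions of [11].

**1.3. Organization.** Section 2 fixes notation, and Section 3 derives the coupling identities. Section 4 proves the threshold and Section 5 the error bounds. Section 6 treats separability and non-negativity, and Section 7 concludes.

## 2. Preliminaries.

Let $I=dI'$ and $J=dJ'$ with an integer $d\ge2$. The fine and coarse grids are $\Gamma=\mathbb Z_I\times\mathbb Z_J$ and $\Gamma'=\mathbb Z_{I'}\times\mathbb Z_{J'}$, with $n$ and $m$ pixels. A tensor is stored as a matrix with one row per pixel and one column per band, and a column is also viewed as an image. The Frobenius, spectral, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$. We write $X^+$ for the pseudoinverse and $e_s$ for a coordinate vector.

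For $s\in\Gamma$, define the shifted downsampling $(P_sx)(u)=x(du-s)$. Then

$$P_sP_s^\top=\mathrm{Id},\qquad \sum_{s\in\{0,\dots,d-1\}^2}P_s^\top P_s=\mathrm{Id}.\tag{2.1}$$

Moreover, $P_sP_t^\top$ is the translation of $\Gamma'$ by $(s-t)/d$ if $s-t\in d\Gamma$, and is zero otherwise.

**Definition 2.1** (TTNN [17]). *Let $\Phi$ be a unitary $K\times K$ matrix. The slice $X^{(j)}$ of $X\in\mathbb R^{n\times K}$ is the $j$-th column of $X\Phi^\top$, viewed as an $I\times J$ matrix, and $\|X\|_{\rm TTNN}=\sum_j\|X^{(j)}\|_*$.*

**Definition 2.2.** *A norm $\varphi$ on $\mathbb R^{n\times K}$ is $\chi$-stable if $\varphi(P_s^\top P_tX\Lambda)\le\chi\|\Lambda\|_2\,\varphi(X)$ for all $s,t,X$ and all $\Lambda\in\mathbb R^{K\times K}$.*

**Lemma 2.3.** *The TTNN is $\sqrt K$-stable for every $\Phi$.*

*Proof.* The map $P_s^\top P_t$ permutes the rows and columns of each slice and sets some of them to zero, so it does not increase nuclear norms. Multiplication by $\Lambda$ mixes the slices by a matrix of spectral norm $\|\Lambda\|_2$, whose rows have $\ell^1$-norm at most $\sqrt K\|\Lambda\|_2$. ∎

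**Lemma 2.4** ([19, Theorem 4.4.5]). *An $I\times J$ matrix with independent centered entries of sub-Gaussian norm at most $\sigma$ has spectral norm at most $C\sigma(\sqrt I+\sqrt J+t)$ with probability at least $1-2e^{-t^2}$, where $C$ is absolute.*

## 3. The fusion framework and its coupling structure.

**3.1. Degradation operators and the model.** Fix a kernel support $\Omega\subseteq\Gamma$ and disjoint windows $\mathcal W_1,\dots,\mathcal W_{K'}\subseteq\{1,\dots,K\}$, each containing at least two bands. A parameter $\theta=(b,Q)$ consists of $b\in\mathbb R^\Omega$ and a $K'\times K$ matrix whose $i$-th row $q_i$ is supported on $\mathcal W_i$. Set

$$P(b)=\sum_{s\in\Omega}b_sP_s,\qquad |\theta|=\max\{\|b\|_1,\|q_1\|_1,\dots,\|q_{K'}\|_1\}.$$

Thus $\|P(b)\|_2\le|\theta|$ and $\|Q\|_2\le|\theta|$. Let $\Theta_0$ be the set where $b$ and all $q_i$ lie in their unit simplices, and let $\Theta\subseteq\Theta_0$ be closed and convex. Define

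$$A_\theta S=\big(P(b)S,\ \sqrt{\lambda_1}\,SQ^\top\big),\qquad B_\theta(U,V)=UQ^\top-\lambda_1^{-1/2}P(b)V .$$

Both operators are linear in $\theta$. The observations are

$$Y=(H,\sqrt{\lambda_1}M)=Y^*+N,\qquad Y^*=A_{\theta^*}S^*,$$

where $S^*$ is the scene, $\theta^*=(b^*,Q^*)\in\Theta$, and $N$ is noise. Model (1.1) becomes

$$\min_{S\in\mathbb R^{n\times K},\ \theta\in\Theta}\ f(S,\theta)+\lambda_2\varphi(S),\qquad f(S,\theta)=\tfrac12\|A_\theta S-Y\|^2,\tag{3.1}$$

where $\varphi$ is a norm. A point $(S,\theta)$ is *stationary* if

$$A_\theta^\top(Y-A_\theta S)\in\lambda_2\,\partial\varphi(S),\tag{3.2}$$

$$\langle A_\theta S-Y,\ A_{\theta'-\theta}S\rangle\ge0\quad\text{for all }\theta'\in\Theta.\tag{3.3}$$

Every local minimizer is stationary.

**3.2. The cross relation.** Blurring and band mixing commute, which has the following consequences.

**Lemma 3.1.** *For all parameters $\theta$ and $\Delta$,*

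$$B_\theta A_\theta=0,\qquad B_\theta A_\Delta=-B_\Delta A_\theta.\tag{3.4}$$

*For $\theta\in\Theta_0$, the spectrum of $B_\theta B_\theta^\top$ lies in $[1/K,\,1+1/\lambda_1]$. If also $P=P(b)$ has full row rank, then $\operatorname{range}A_\theta=\ker B_\theta$.*

*Proof.* We have $B_\theta A_\theta S=PSQ^\top-PSQ^\top=0$, and polarization gives the second identity. Next,

$$B_\theta^\top Z=(ZQ,\ -\lambda_1^{-1/2}P^\top Z).\tag{3.5}$$

Hence $B_\theta B_\theta^\top$ acts on column $i$ as $\|q_i\|^2\mathrm{Id}+PP^\top/\lambda_1$, where $1/K\le\|q_i\|^2\le1$. Finally, if $B_\theta(U,V)=0$, substitution shows that $A_\theta$ maps

$$P^+U+\lambda_1^{-1/2}(\mathrm{Id}-P^+P)V(Q^+)^\top\tag{3.6}$$

to $(U,V)$. ∎

Let $\Pi_\theta=\mathrm{Id}-B_\theta^\top(B_\theta B_\theta^\top)^{-1}B_\theta$ be the orthogonal projector onto $\ker B_\theta$. When $P(b)$ has full row rank, let $R_\theta$ be $\Pi_\theta$ followed by (3.6), so that $A_\theta R_\theta=\Pi_\theta$. Lemma 3.1 also gives, for every $S$ and every $\theta\in\Theta_0$,

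$$f(S,\theta)\ge\|B_\theta Y\|^2/(2+2/\lambda_1).\tag{3.7}$$

**3.3. The sensor margin.** Define

$$\rho=\min_{i}\min_{l\in\mathcal W_i}Q^*_{il},\qquad \nu=\max_{s\in\Omega}\max_{\|z\|=1}-\langle z,P(b^*)P_s^\top z\rangle,\qquad \gamma=\rho-\frac{\nu}{\lambda_1}.$$

The operator $P(b^*)P_s^\top$ is convolution with $(b^*_{s+dv})_{v\in\Gamma'}$. Therefore

$$\nu=\max_{s\in\Omega}\max_\omega\Big(-\sum_vb^*_{s+dv}\cos(\omega\cdot v)\Big)\le\max_s\sum_vb^*_{s+dv}\le1,\tag{3.8}$$

where $\omega$ runs over the Fourier frequencies of $\Gamma'$.

**Lemma 3.2.** *For all $\theta\in\Theta_0$ and $Z\in\mathbb R^{m\times K'}$, we have $\langle B_{\theta^*}^\top Z,B_\theta^\top Z\rangle\ge\gamma\|Z\|^2$.*

*Proof.* Let $z_i$ be the columns of $Z$. By (3.5) and disjointness of the windows, the left side equals

$$\sum_i\Big(\langle q_i,q_i^*\rangle\|z_i\|^2+\lambda_1^{-1}\sum_sb_s\langle z_i,P(b^*)P_s^\top z_i\rangle\Big).$$

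Since $q_i$ and $b$ are probability vectors, $\langle q_i,q_i^*\rangle\ge\rho$ and the inner sum is at least $-\nu\|z_i\|^2$. ∎

For any $S$ and any $\theta\in\Theta_0$, decompose the noise-free residual orthogonally as

$$E:=A_\theta S-Y^*=F-B_\theta^\top Z,\qquad F\in\ker B_\theta.\tag{3.9}$$

Applying $B_\theta$ gives $B_\theta E=-B_\theta Y^*$ and $Z=(B_\theta B_\theta^\top)^{-1}B_\theta Y^*$. The next inequality holds at any distance from the truth.

**Lemma 3.3.** *With $\Delta=\theta^*-\theta$,*

$$\langle E,A_\Delta S\rangle\le-\gamma\|Z\|^2+\langle F,\ A_\Delta S+B_\Delta^\top Z\rangle.\tag{3.10}$$

*Proof.* By (3.4), $\langle E,A_\Delta S\rangle=\langle F,A_\Delta S\rangle+\langle Z,B_\Delta A_\theta S\rangle$. Using $B_\theta A_\theta=0$, $B_{\theta^*}Y^*=0$, and $B_\theta F=0$ in turn, we get

$$B_\Delta A_\theta S=B_{\theta^*}A_\theta S=B_{\theta^*}E=B_\Delta F-B_{\theta^*}B_\theta^\top Z.$$

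Now apply Lemma 3.2. ∎

## 4. The sharp threshold.

All our counterexamples use the following observation. It remains valid under additional closed constraints on $S$ or on $\theta$.

**Lemma 4.1.** *Let $\mathcal N$ be a compact set of admissible parameters, with relative boundary $\partial\mathcal N$. Suppose $f\ge c>0$ at all feasible points with $\theta\in\mathcal N$. Suppose also that at one such point $f$ is below its infimum over feasible points with $\theta\in\partial\mathcal N$. Then, for all data near $Y$ and all small $\lambda_2>0$, the model has a local minimizer with $\theta\in\mathcal N$ and $f\ge c/2$.*

*Proof.* The function $\sqrt{2f}$ is $1$-Lipschitz in $Y$, so both hypotheses persist, with $c/2$ in place of $c$. For small $\lambda_2$, the objective at the given point remains below its infimum over $\partial\mathcal N$. By coercivity, the objective attains its minimum over $\theta\in\mathcal N$. The minimizer avoids $\partial\mathcal N$ and is therefore a local minimizer of the model. ∎

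**Theorem 4.2.** *Let $\Theta=\Theta_0$ and $N=0$.*

*(i) Suppose $\lambda_1\rho>\nu$ and $\lambda_2=0$. For every scene, every local minimizer of (3.1) has $f=0$. So does every stationary point at which $P(b)$ has full row rank.*

*(ii) Suppose $\lambda_1\rho<\nu$ and $P(b^*)$ has full row rank. There is a nonempty open set of positive scenes for which, for all small $\lambda_2\ge0$, problem (3.1) has a local minimizer with $f\ge1/4$ and $\sigma_{\min}(P(b))\ge1/2$.*

*Proof.* (i) It suffices to prove $F=0$, because (3.3) and (3.10) then give $Z=0$. By (3.2), $A_\theta^\top F=A_\theta^\top E=0$. If $P=P(b)$ has full row rank, then $F\in\operatorname{range}A_\theta$, so $F=0$.

Now let $(S,\theta)$ be any local minimizer. Write $E=(E_1,E_2)$, so that

$$P^\top E_1+\sqrt{\lambda_1}E_2Q=0.\tag{4.1}$$

Put $X=E_1(\mathrm{Id}-Q^+Q)$. Then $XQ^\top=0$, and $P^\top X=0$ by (4.1). Choose $s$ with $b_s>0$. The convolution $PP_s^\top$ is a normal operator whose transpose annihilates $X$, so $PP_s^\top X=0$. Hence $A_\theta(P_s^\top X)=0$, and $(S+tP_s^\top X,\theta)$ is also a local minimizer for small $|t|$.

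Both directions $\pm(e_s-b)$ are feasible at $b$. Therefore

$$\langle E_1,(P_s-P)(S+tP_s^\top X)\rangle=0\quad\text{for all small }|t|.$$

The coefficient of $t$ is $\langle E_1,X\rangle=\|X\|^2$. Thus $X=0$, that is, $E_1=Z'Q$ for some $Z'$. By (4.1) and (3.5), $E=B_\theta^\top Z'$, so $F=0$.

(ii) Choose $i$ and $l\in\mathcal W_i$ with $Q^*_{il}=\rho$, and note that $\rho\le1/2$. Choose $s\in\Omega$ and a unit vector $z$ with

$$a:=-\langle z,P(b^*)P_s^\top z\rangle>\lambda_1\rho .$$

After a small perturbation, $z$ is fixed by no nonzero translation, so $\langle z,P_{s'}P_s^\top z\rangle<1$ for all $s'\ne s$. Fix $\theta^\circ\in\Theta_0$ with $b^\circ=e_s$ and $q_i^\circ=e_l$, and let $Z=ze_i^\top$.

For $\varepsilon>0$ and $h\in\mathbb R^m$, define $\hat Y=(U,V)$ as follows. Column $l$ of $U$ is $\varepsilon z$, its other columns in $\mathcal W_i$ are $\varepsilon z+h$, and its remaining columns vanish. Set $V=\sqrt{\lambda_1}\,\varepsilon P_s^\top Z$. Then $B_{\theta^\circ}\hat Y=0$.

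Let $Y=\hat Y+B_{\theta^\circ}^\top Z$. The equation $B_{\theta^*}Y=0$ reads

$$(1-\rho)h+(\rho+\varepsilon)z+(\lambda_1^{-1}-\varepsilon)P(b^*)P_s^\top z=0,$$

and we use it to define $h$. By Lemma 3.1, $Y=A_{\theta^*}S^*$ for some scene $S^*$. For small $\varepsilon$,

$$(1-\rho)\langle z,h\rangle=a/\lambda_1-\rho-\varepsilon(1+a)>0.$$

Let $f_0=\frac12\|B_{\theta^\circ}^\top Z\|^2=(1+1/\lambda_1)/2$. Lemma 3.1 gives $\min_Sf(S,\theta^\circ)=f_0$. For any $(S,\theta)$, expanding $\|Y-A_\theta S-B_\theta^\top Z\|^2\ge0$ gives

$$f(S,\theta)\ge\langle Z,B_\theta Y\rangle-\tfrac12\|B_\theta^\top Z\|^2=f_0+\langle Z,B_\theta\hat Y\rangle-\tfrac12\|B_{\theta-\theta^\circ}^\top Z\|^2.$$

Put $t=(1-b_s)+(1-Q_{il})$. The last term is $O(t^2)$, whereas

$$\langle Z,B_\theta\hat Y\rangle=(1-Q_{il})\langle z,h\rangle+\varepsilon\sum_{s'\ne s}b_{s'}\big(1-\langle z,P_{s'}P_s^\top z\rangle\big)\ge c_1t$$

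for some $c_1>0$. Hence Lemma 4.1 applies to $\mathcal N=\{t\le t_0\}$ with $c=f_0$ and a small $t_0\le1/4$.

On $\mathcal N$ we have $\sigma_{\min}(P(b))\ge2b_s-1\ge1/2$. There $\min_Sf=\frac12\|Y-\Pi_\theta Y\|^2$ is attained and is continuous in $\theta$, so the argument covers $\lambda_2=0$ as well. Finally, adding a constant to $S^*$ only translates the variable $S$ in $f$, because every $\theta\in\Theta_0$ acts on constants in the same way. We may therefore take $S^*$ positive. ∎

*Remark* 4.3. The synthetic experiments of [6] use $d=4$ and a $9\times9$ Gaussian kernel of unit variance, for which (3.8) gives $\nu<0.16$. With flat responses on disjoint windows of at most $k$ bands, any $\lambda_1\ge0.16k$ is then above the threshold. In contrast, if a window contains a band of zero response and $\nu>0$, no value of $\lambda_1$ is safe for all scenes.

## 5. Recovery at stationary points.

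Throughout this section, $\gamma>0$, $\lambda_2>0$, $\varphi$ is $\chi$-stable, and $\Omega$ lies in a $w\times w$ square. We fix $\kappa>0$ and call $(S,\theta)$ *well conditioned* if $\sigma_{\min}(P(b))\ge\kappa$.

This property can be checked at a computed point, or imposed by linear constraints. Indeed, each eigenvalue of $P(b)P(b)^\top$ is the average of $|\hat b|^2$ over $d^2$ aliased frequencies, where $\hat b(\omega)=\sum_sb_se^{-\mathrm i\omega\cdot s}$. It therefore suffices to require

$$\operatorname{Re}\hat b(\omega)\ge d\kappa\quad\text{at the grid frequencies in }[-\pi/d,\pi/d]^2.\tag{5.1}$$

The noise level $\tau$ is the smallest number such that

$$|\langle N,A_\Delta X\rangle|\le\tau\,|\Delta|\,\varphi(X)\quad\text{for all }\Delta,X.\tag{5.2}$$

Positive constants $C,c$ depend only on $d,K,w,\kappa,\chi,\lambda_1,\gamma$ and, once these are introduced, on $\alpha,\mu$. In particular, they do not depend on the image size.

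**5.1. Size-independent operator bounds.** The proof of the next lemma uses the decay of inverses of banded matrices, an idea from [3].

**Lemma 5.1.** *Let $\theta\in\Theta_0$ satisfy $\sigma_{\min}(P(b))\ge\kappa/2$. For all $\Delta$ and $X$,*

$$\varphi(R_\theta A_\Delta X)\le C|\Delta|\varphi(X),\qquad \varphi\big(R_\theta B_\Delta^\top(B_\theta B_\theta^\top)^{-1}B_\theta A_{\theta^*}X\big)\le C|\Delta|\varphi(X).$$

*Proof.* Consider expansions $X\mapsto\sum_kL_kX\Lambda_k$ of a linear map between multiband images, where each $L_k$ is a nonempty product of operators $P_s$ and $P_t^\top$. Call the infimum of $\sum_k\|\Lambda_k\|_2$ the *weight* of the map. For maps involving pairs of images, add the weights of the blocks.

Weight is subadditive and submultiplicative. By (2.1), identity maps have bounded weight. The maps $A_\Delta$, $B_\Delta$, and their transposes have weight at most $C|\Delta|$. A product $L_k$ from the fine grid to itself is zero or has the form $P_s^\top P_t$. Hence a map on $\mathbb R^{n\times K}$ increases $\varphi$ by a factor of at most $\chi$ times its weight.

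Since $P^+=P^\top(PP^\top)^{-1}$ and $\|Q^+\|_2\le\sqrt K$, it remains to bound the weights of $(PP^\top)^{-1}$ and $(\|q_i\|^2\mathrm{Id}+PP^\top/\lambda_1)^{-1}$. Each is the inverse of a symmetric convolution $T$ supported in $\{-w,\dots,w\}^2$, with spectrum in a fixed interval $[a_0,a_1]\subset(0,\infty)$. Write

$$T^{-1}=a_1^{-1}\sum_{j\ge0}(\mathrm{Id}-T/a_1)^j.$$

The kernel of the $j$-th power has at most $(2jw+1)^2$ nonzero entries and $\ell^2$-norm at most $(1-a_0/a_1)^j$. Its $\ell^1$-norm, which bounds its weight, is thus at most $(2jw+1)(1-a_0/a_1)^j$. These bounds are summable. ∎

**5.2. Error bounds.** The first bound assumes nothing about the scene.

**Theorem 5.2.** *If $\lambda_2\ge2\tau$, every well-conditioned stationary point of (3.1) satisfies*

$$\|A_\theta S-Y^*\|^2+\|B_\theta Y^*\|^2+\lambda_2\varphi(S)\le C\lambda_2\varphi(S^*).$$

*Proof.* Use the decomposition (3.9). By (3.2), there is $G\in\partial\varphi(S)$ such that

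$$\langle F,A_\theta X\rangle=\langle E,A_\theta X\rangle=\langle N,A_\theta X\rangle-\lambda_2\langle G,X\rangle\quad\text{for all }X.$$

Here $\langle G,S\rangle=\varphi(S)$ and $|\langle G,X\rangle|\le\varphi(X)$. Also, $\langle F,W\rangle=\langle F,A_\theta R_\theta W\rangle$ for every image pair $W$. Consequently,

$$\langle F,A_\theta S\rangle\le-\tfrac12\lambda_2\varphi(S),\qquad |\langle F,W\rangle|\le\tfrac32\lambda_2\,\varphi(R_\theta W).\tag{5.3}$$

Since $\|F\|^2=\langle F,A_\theta S\rangle-\langle F,A_{\theta^*}S^*\rangle$, Lemma 5.1 yields

$$\|F\|^2+\tfrac12\lambda_2\varphi(S)\le C\lambda_2\varphi(S^*).\tag{5.4}$$

Let $\Delta=\theta^*-\theta$, so that $|\Delta|\le2$. By (3.3) and (5.2),

$$\langle E,A_\Delta S\rangle\ge\langle N,A_\Delta S\rangle\ge-\lambda_2\varphi(S).$$

Insert this into (3.10), and then use (5.3), Lemma 5.1, and (5.4):

$$\gamma\|Z\|^2\le\lambda_2\varphi(S)+\tfrac32\lambda_2\,\varphi\big(R_\theta A_\Delta S+R_\theta B_\Delta^\top Z\big)\le C\lambda_2\varphi(S^*).$$

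The claim follows from $\|E\|^2=\|F\|^2+\|B_\theta^\top Z\|^2$ and $B_\theta Y^*=-B_\theta E$. ∎

Recovering $S^*$ itself requires conditions on the scene, even when the operators are known. In addition, the SRF is observable only on the spectral span of the scene [16]. We therefore work with the set of equivalent calibrations

$$\Theta^*=\{\theta'\in\Theta: A_{\theta'}S^*=Y^*\},$$

and measure distances to it in $|\cdot|$.

*Assumption* 5.3. The scene is nonzero, and there are $\mu>0$, $\alpha\ge1$, and $\beta>0$ with the following properties.

(i) (Excitation.) For all $\theta\in\Theta$, $\ \|B_\theta Y^*\|\ge\mu\|S^*\|\operatorname{dist}(\theta,\Theta^*)$.

(ii) (Non-blind recoverability.) For all $\theta'\in\Theta^*$ and all $D$,

$$\varphi(D)\le\alpha\big(\varphi(S^*+D)-\varphi(S^*)+\beta\|A_{\theta'}D\|\big).\tag{5.5}$$

Condition (ii) is a quantitative way of saying that $S^*$ is a sharp minimizer of the convex non-blind program $\min\{\varphi(X):A_{\theta'}X=Y^*\}$.

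**Theorem 5.4.** *Under Assumption 5.3, there are $c,C>0$ with the following property. If $\lambda_2\ge16\alpha\tau$ and $\lambda_2\varphi(S^*)\le c\|S^*\|^2$, every well-conditioned stationary point of (3.1) satisfies*

$$\|A_\theta S-Y^*\|\le C\beta\lambda_2,\qquad \varphi(S-S^*)\le C\beta^2\lambda_2,\qquad \operatorname{dist}(\theta,\Theta^*)\le\frac{C\beta\lambda_2}{\|S^*\|}.$$

*Proof.* Let $\theta'\in\Theta^*$ be nearest to $\theta$. Put $\Delta=\theta'-\theta$, $\delta=|\Delta|$, and $D=S-S^*$. Excitation and the identity $A_\theta D=E+A_\Delta S^*$ give

$$\delta\|S^*\|\le C\|E\|,\qquad\|A_\theta D\|\le C\|E\|.\tag{5.6}$$

By Theorem 5.2, $\delta^2\le Cc$. Choosing $c$ small therefore makes $\delta$ smaller than any prescribed constant. In particular, we may assume $\delta\le\min\{1,\kappa/2\}$, so Lemma 5.1 applies at $\theta'$.

We first transport (5.5) from $\theta'$ to $\theta$. Let $X=-R_{\theta'}A_\Delta D$. Then $\varphi(X)\le C\delta\varphi(D)$ and

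$$A_{\theta'}(D+X)=\Pi_{\theta'}(A_{\theta'}D-A_\Delta D)=\Pi_{\theta'}A_\theta D.$$

Apply (5.5) to $D+X$, and use the triangle inequality and (5.6). For small $\delta$,

$$\varphi(S)-\varphi(S^*)\ge\frac{\varphi(D)}{\alpha}-2\varphi(X)-\beta\|A_\theta D\|\ge\frac{\varphi(D)}{2\alpha}-C\beta\|E\|.\tag{5.7}$$

Next, (3.2) and (3.3) imply

$$\langle E-N,A_\theta D\rangle+\lambda_2\big(\varphi(S)-\varphi(S^*)\big)\le0,\qquad-\langle E-N,A_\Delta S\rangle\le0.$$

Add these inequalities and use $A_\theta D-A_\Delta S=E-A_\Delta D$ to obtain

$$\|E\|^2+\lambda_2\big(\varphi(S)-\varphi(S^*)\big)\le\langle E,A_\Delta D\rangle+\langle N,\ A_\theta D-A_\Delta D-A_\Delta S^*\rangle.\tag{5.8}$$

The first term on the right is controlled by (3.4), (5.3), Lemma 5.1, (5.6), and $\|Z\|\le\sqrt K\|E\|$:

$$\langle E,A_\Delta D\rangle=\langle F,A_\Delta D\rangle+\langle Z,B_\Delta A_\theta D\rangle\le C\delta\lambda_2\varphi(D)+C\delta\|E\|^2.$$

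Taking $D=-S^*$ in (5.5) shows that $\varphi(S^*)\le C\beta\|S^*\|$. By (5.2) and (5.6), the noise term in (5.8) is then at most

$$2\tau\varphi(D)+\tau\delta\varphi(S^*)\le\frac{\lambda_2}{8\alpha}\varphi(D)+C\beta\lambda_2\|E\|.$$

Substituting these bounds and (5.7) into (5.8), we obtain for small $\delta$

$$\tfrac12\|E\|^2+\frac{\lambda_2}{4\alpha}\varphi(D)\le C\beta\lambda_2\|E\|.$$

This proves the first two bounds, and (5.6) gives the third. ∎

With $\Delta=0$, this proof reduces to the usual analysis of the convex non-blind estimator and gives the same first two bounds. Not knowing the sensors therefore costs only a constant factor in them. If $N=0$, all well-conditioned stationary points converge to $S^*$ at rate $O(\lambda_2)$ as $\lambda_2\to0$.

**5.3. The TTNN model.** Let $\varphi$ be the TTNN, and let $r=\sum_j\operatorname{rank}S^{*(j)}$. The noise below need not be Gaussian, and its variance may change with the band and the pixel.

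**Corollary 5.5.** *Let the entries of $N$ be independent and centered, with sub-Gaussian norm at most $\sigma$. Take $\lambda_2=C_0\sigma\sqrt{I+J}$ with a sufficiently large constant $C_0$. With probability at least $1-4Ke^{-(I+J)}$, every well-conditioned stationary point satisfies*

$$\|A_\theta S-Y^*\|^2\le C\sigma\sqrt{r(I+J)}\,\|S^*\|.$$

*Suppose also that Assumption 5.3 holds with $\beta=\beta_0\sqrt r$, and that $\sigma\sqrt{r(I+J)}\le c\|S^*\|$. Then, on the same event,*

$$\|A_\theta S-Y^*\|^2\le C\beta_0^2\sigma^2r(I+J),\qquad\|S-S^*\|_{\rm TTNN}\le C\beta_0^2\sigma r\sqrt{I+J}.$$

*Proof.* By Lemma 2.4, with the stated probability, each of the at most $2K$ bands of $N$ has spectral norm at most $C\sigma\sqrt{I+J}$. Each slice of $A_\Delta^\top N$ is a combination of zero-filled translates of these bands, with coefficients of total modulus at most $C|\Delta|$. Duality of the spectral and nuclear norms gives $\tau\le C\sigma\sqrt{I+J}$. Now use $\varphi(S^*)\le\sqrt r\|S^*\|$ in Theorems 5.2 and 5.4. ∎

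The next result shows that Assumption 5.3 can hold uniformly in the image size, even when the spectral rank exceeds $K'$.

**Proposition 5.6.** *Let $\Phi$ be real orthogonal, and let $c_1,\dots,c_K$ be the columns of $Q^*\Phi^\top$. Suppose that:*

*(a) the Gram matrix of the images $P_sS^{*(j)}$, for $s\in\Omega$ and $j\le K$, is at least $\mu_0\|S^*\|^2\mathrm{Id}\succ0$;*

*(b) the slices $S^{*(j)}$ have mutually orthogonal column spaces and mutually orthogonal row spaces;*

*(c) no $c_j$ lies in the convex hull of $\{\pm c_l:l\ne j\}$.*

*Then $\Theta^*=\{\theta^*\}$, and Assumption 5.3 holds with $\mu$, $\alpha$, and $\beta/\sqrt r$ depending only on $\mu_0,\Phi,Q^*,w,\lambda_1$.*

*Proof.* Constants in this proof may depend on the listed quantities. Expanding $B_\theta Y^*=\sum_sP_sS^*(b_s^*Q-b_sQ^*)^\top$ in the images of (a) gives

$$\|B_\theta Y^*\|^2\ge\mu_0\|S^*\|^2\sum_s\|b_s^*Q-b_sQ^*\|^2.$$

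The matrices on the right sum to $Q-Q^*$, and the $s$-th one has row sums $b_s^*-b_s$. This proves excitation and $\Theta^*=\{\theta^*\}$.

Let $O_j=U_jV_j^\top$ come from a compact SVD of $S^{*(j)}$. Given $D$, set $\Xi=DQ^{*\top}=\sum_lD^{(l)}c_l^\top$ and

$$D_j''=(\mathrm{Id}-U_jU_j^\top)D^{(j)}(\mathrm{Id}-V_jV_j^\top),\qquad D_j'=D^{(j)}-D_j'',\qquad \eta=\sum_j\|D_j''\|_*.$$

By (c), there are vectors $u_j$ and $\varepsilon>0$ with $\langle u_j,c_j\rangle=1$ and $|\langle u_j,c_l\rangle|\le1-\varepsilon$ for $l\ne j$. By (b), the matrix $\sum_{j\ne l}\langle u_j,c_l\rangle O_j$ is orthogonal to $D_l'$ and has spectral norm at most $1-\varepsilon$. The subgradient inequality for the nuclear norm therefore gives

$$\varphi(S^*+D)-\varphi(S^*)\ge\sum_l\langle O_l,D^{(l)}\rangle+\eta\ge\sum_j\langle O_j,\Xi u_j\rangle+\varepsilon\eta\ge\varepsilon\eta-C\sqrt r\|\Xi\|.$$

Partition matrices into blocks using the column spaces, the row spaces, and their two common orthogonal complements. Then $D_j'$ is supported on block row $j$ and block column $j$. At most two of the $D_j'$ meet any block, and by (c) their vectors $c_j$ are linearly independent. On each block they are thus fixed linear combinations of the bands of $\Xi-\sum_lD_l''c_l^\top$. Every block they meet has a side of length at most $r$, so

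$$\sum_j\|D_j'\|_*\le C(\sqrt r\|\Xi\|+\eta).$$

Since $\sqrt{\lambda_1}\|\Xi\|\le\|A_{\theta^*}D\|$, the last two displays give (5.5). ∎

For example, let $K'=2$. One can choose $\Phi$ so that the $\pm c_j$ are the vertices of a linear image of a regular $2K$-gon, which gives (c). Take zero-one slices whose ones, across all slices, occupy distinct columns and rows more than $w$ apart. If all slices have the same number of ones in every residue class modulo $d$, then (a) and (b) hold with $\mu_0=1/(Kd^2)$. Here $r$ may be proportional to $\min\{I,J\}$.

**5.4. Algorithm.** Let $\Theta$ be $\Theta_0$ intersected with (5.1), and assume that it contains $\theta^*$. Let $\varphi$ be the TTNN, and iterate

$$S^{t+1}=\operatorname{prox}_{\lambda_2\varphi/a}\big(S^t-\nabla_Sf(S^t,\theta^t)/a\big),\qquad\theta^{t+1}=\operatorname{proj}_\Theta\big(\theta^t-\nabla_\theta f(S^{t+1},\theta^t)/a_t\big),$$

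where $a=2(1+\lambda_1)$ and $a_t=2+2\|\nabla^2_\theta f(S^{t+1},\cdot)\|_2$.

**Corollary 5.7.** *From every starting point with $\theta^0\in\Theta$, the iterates converge to a well-conditioned stationary point. Theorems 5.2 and 5.4 therefore apply to the limit.*

*Proof.* This is the PALM iteration of [2]. It decreases the objective, which is coercive, so the iterates are bounded. The function $f$ is polynomial, and $a,a_t$ are twice valid block Lipschitz constants that are bounded above and away from zero. For a semi-algebraic objective, such a bounded sequence converges to a critical point [2, Theorem 1]. Critical points satisfy (3.2) and (3.3), and (5.1) gives the conditioning. ∎

## 6. Non-negativity and separable kernels.

We now restore, one at a time, the two further constraints of [6]. In the following examples $\rho=1/2$, so every $\lambda_1>2$ is above the threshold.

**Proposition 6.1.** *Let $K=2$, $K'=1$, $Q^*=(1/2,1/2)$, $I'=J'\ge3$, $\Theta=\Theta_0$, and $N=0$. Add to (3.1) either (i) $S\ge0$ or (ii) $b=b_1\otimes b_2$ with $b_1,b_2$ in unit simplices. For every $\lambda_1>0$, there are a support $\Omega$ and a feasible truth $(S^*,\theta^*)$ with the following property. For all small $\lambda_2>0$, some local minimizer has $\sigma_{\min}(P(b))\ge1/3$ and $f$ bounded below by a positive number independent of $\lambda_2$. Hence Theorem 5.2 fails under either constraint.*

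*Proof.* (i) Take $\Omega=\{0,(d,0)\}$ and $b^*=e_0$. Let the two bands of $S^*$ be $e_0$ and $\mathbf 1-(1-\varepsilon)e_0$, so that $M=(\mathbf 1+\varepsilon e_0)/2$. Write $t=b_0$ and $\mathcal N=\{t\le1/3\}$, and let $u=(1,0)\in\Gamma'$.

At $t=0$ and $Q=Q^*$, a translate of $S^*$ fits $H$ exactly and has $f=\lambda_1\varepsilon^2/4$. At $t=1/3$, every $y=P(b)x$ with $x\ge0$ satisfies $y(0)\le2y(u)+2y(-u)$. Such a $y$ is at distance at least $1/3$ from the first band of $H$, so $f\ge1/18$ on $\partial\mathcal N$.

The entries of $B_\theta Y$ at $u$ and $-u$ differ by $\varepsilon(1-t)/2$. By (3.7), $f$ is bounded away from zero on $\mathcal N$. Lemma 4.1 applies for small $\varepsilon$, and $\sigma_{\min}(P(b))\ge1-2t\ge1/3$.

(ii) Take $\Omega=\{0,1\}^2$ and $b^*=e_{(0,1)}$. Let both bands equal $x(i,j)=h(i+j)+\varepsilon h'(i,j)$, with generic $h,h'$ taking values in $(0,1)$. Then $B_\theta Y=P(b^*-b)x$.

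For $\varepsilon=0$, this residual vanishes exactly when $b_{(0,0)}=b_{(1,1)}=0$. The only such separable kernels are $b^*$ and $e_{(1,0)}$. Let $\mathcal N=\{b_{(1,0)}\ge2/3\}$, on which $\sigma_{\min}(P(b))\ge1/3$. By (3.7), $f$ is bounded away from zero on $\partial\mathcal N$, uniformly for small $\varepsilon$. At $S=S^*$ and $b=e_{(1,0)}$, we have $f=O(\varepsilon^2)$.

For fixed $\varepsilon>0$ and generic $h'$, the four images $P_sx$ are linearly independent, so $B_\theta Y\ne0$ on $\mathcal N$. Lemma 4.1 applies again. ∎

For full-length separable kernels, as used in [6], the obstruction is also computational.

**Theorem 6.2.** *Fix $d\ge2$, $\lambda_1>0$, $\lambda_2=0$, and two windows of two bands each. Let $\Omega=\Gamma$ and impose $b=b_1\otimes b_2$. Given $H$ and $M$, it is NP-hard to approximate the optimal value of (3.1) within an additive error that is inverse polynomial in the image size.*

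*Proof.* We reduce from one-in-three satisfiability without negations [7, problem LO4]. It asks for $t_j\in\{1,2\}$ with $t_i+t_j+t_k=4$ for each clause $\{i,j,k\}$. Label the variables and clauses together by $1,\dots,L$. Set $I'=J'=2L+1$ and $T=2dI'$. For $0\le a<d$, define

$$x_a(p)=T\sum_vb_1(dv+a)e^{-2\pi\mathrm ipv/I'},$$

and define $y_a(q)$ from $b_2$ in the same way. These numbers have modulus at most $T$, and $\sum_ax_a(0)=\sum_ay_a(0)=T$. Conversely, any values of modulus at most $2$ at frequencies $1,\dots,L$ come from kernels in the simplices. To see this, take $x_a(0)=y_a(0)=T/d>4L$ and invert the transform.

Let both HSI bands in each window be equal, so that $B_\theta Y$ does not depend on $Q$. The unnormalized Fourier coefficient at $(p,q)$ of each column of $B_\theta Y$ has the form $\xi-x(p)^\top\Lambda\,y(q)$. The scalar $\xi$ comes from $H$, and the matrix $\Lambda$ comes from the $d^2$ subsampled images $P_{(a,a')}M$. Both can be prescribed freely, subject to conjugate symmetry.

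We can thus impose two bilinear equations for each $1\le p,q\le L$. Using frequency $0$, we can also impose linear equations on each $x(p)$ and each $y(q)$. For each variable $j$, impose

$$x_0(j)=y_0(j)=1,\qquad x_1(j)y_1(j)=1,\qquad x_1(j)y_0(j)+2x_0(j)y_1(j)=3.$$

These say that $y_1(j)=1/t_j$ with $t_j\in\{1,2\}$. For the clause $\{i,j,k\}$ with label $p$, impose

$$x_0(p)y_1(i)=1,\qquad x_1(p)y_1(j)=1,\qquad\big(x_0(p)+x_1(p)\big)\big(2y_0(k)-y_1(k)\big)=3.$$

These say that $(t_i+t_j)(2-1/t_k)=3$, which is the clause. Set all unused coefficients to zero.

If the instance is satisfiable, then $B_\theta Y=0$ for some separable kernel. Copying each MSI band into its window then gives $f=0$.

Conversely, suppose that all equations hold within $\varepsilon$. Then $2y_1(j)^2-3y_1(j)+1=O(T^2\varepsilon)$, so $y_1(j)=1/t_j+O(T^2\varepsilon)$ for some $t_j\in\{1,2\}$. Each $(t_i+t_j)(2-1/t_k)$ is then a multiple of $1/2$ within $O(T^3\varepsilon)$ of $3$. For $\varepsilon\le cT^{-3}$, every clause holds.

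An unsatisfiable instance therefore has $\inf\sqrt{2f}\ge cT^{-4}$, by Parseval's identity and (3.7). This infimum is $1$-Lipschitz in $Y$, so the gap survives rounding the data to $O(\log T)$ bits. ∎

*Remark* 6.3. Both priors can still be used after solving (3.1). If $b^*$ is separable, the row and column sums of $b$ estimate its factors with $\ell^1$-error at most $\|b-b^*\|_1$. If $S^*\ge0$, replacing $S$ by its positive part does not increase the Frobenius error.

## 7. Conclusion.

In this paper, we have determined when joint blind fusion is free of spurious local minimizers for every scene. The answer is a sharp threshold on the weight between the two data-fitting terms. Above it, all well-conditioned stationary points of the regularized model inherit the non-blind error bounds, so no special initialization is required. Separability and non-negativity can destroy this property and are safer as post-processing steps. The analysis assumes disjoint spectral windows and periodic boundaries. Its constants are independent of the image size, but we have not optimized their dependence on the number of bands or the kernel width.
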